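\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Electric Vehicle Valet Beyond $1-1/e$:\\ Local Search, and Logarithmic Loss with Many Ports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Electric Vehicle (EV) valet problem, cars with individual availabilities and charging times are discharged at stations, for rewards that depend on the station and the time. Khodabakhsh et al.\ obtained a randomized $(1-1/e)$-approximation. We improve this guarantee with two deterministic polynomial-time algorithms. The first achieves $2/3-\epsilon$ on every instance, for any fixed $\epsilon>0$. The second achieves $1-O(\log b/b)$ as $b$ grows, provided that at each time at least $b$ stations offer the highest reward. The standard guarantee of independent rounding for $b$ identical stations is $1-\Theta(1/\sqrt b)$. Our loss is optimal up to the logarithm: for every $b$, a ratio of $1-1/(1400b)$ is NP-hard to achieve.
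\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{e} study the scheduling problem behind the EV valet service of Khodabakhsh et al.~\cite{valet}. The service borrows parked cars and discharges them where the grid needs power. A discharged car must recharge before it can be used again, and its owner decides when it is available. The service wants to collect as much as possible of the rewards posted by the utility.

The best guarantee in~\cite{valet} is $1-1/e\approx0.632$. It comes from solving a linear program (LP) and rounding each vehicle independently. That paper asks whether a better approximation exists.

\vspace{0.5em}
\noindent{\bf Many Ports: Description of the Regime.}
A discharging location may have several ports that pay the same reward. In the model of~\cite{valet}, each port is a station. If the LP fills $b$ such ports exactly, independent rounding can miss the target by about $\sqrt b$ vehicles. For general covering problems a loss of this order is unavoidable~\cite{bfgg,bff}. We show that the structure of recharging constraints reduces it to $O(\log b)$ vehicles per time step, on average and weighted by reward.

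\vspace{0.5em}
\noindent{\bf Our Contributions.}
Both algorithms allow arbitrary availabilities, unequal charging times and arbitrary reward values. As in the $(1-1/e)$ theorem of~\cite{valet}, a reward does not depend on the vehicle that collects it.
\begin{enumerate}
\item We give a deterministic $(2/3-\epsilon)$-approximation for all instances and every fixed $\epsilon>0$ (Theorem~\ref{thm:ls}). This answers the question above.
\item We give a deterministic LP rounding for all instances whose guarantee improves with the number of vehicles that the LP uses at each time (Theorem~\ref{thm:round}). If at least $b$ stations offer the highest reward at each time, its ratio is $1-61\ln(11b)/b$. With $n$ arbitrary stations, it loses at most $61\ln(11n)$ times the sum over time of the highest rewards (Corollary~\ref{cor:ports}).
\item We prove that a ratio of $1-1/(1400b)$ is NP-hard to achieve with $b$ identical stations (Theorem~\ref{thm:hard}). Unless $\mathbf{P}=\mathbf{NP}$, the best polynomial-time loss with $b$ ports therefore lies between $\Omega(1/b)$ and $O(\log b/b)$.
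\end{enumerate}
These are worst-case results. The constant $61$ is not optimized, and the second algorithm overtakes independent rounding only for very large $b$.

\section{Related work}
The rounding in~\cite{valet} is adapted from the bandwidth trading algorithm of Bhatia et al.~\cite{bhatia}. The same ratio follows from the separable assignment framework of Fleischer et al.~\cite{fgms}. We know of no published ratio above $1-1/e$ for the general valet problem. Its online counterpart is matching with reusable resources~\cite{delong,btw}, whereas we know the whole input in advance.

The closest offline work is by Madarasi~\cite{mad1,mad2} on $d$-distance matching and $d$-distance $b$-matching; see also~\cite{jm}. These problems have one common charging time $d-1$, but they allow vehicle-dependent rewards. With no limit on the number of uses of a vehicle, Madarasi obtains the ratio $d/(2d-2)$ for $d\ge2$. He also gives a $(2/3-\epsilon)$-approximation by local search for the \emph{unweighted} problem, and proves APX-hardness. Our first algorithm reaches that ratio with arbitrary station and time rewards and unequal charging times. Local search of this kind goes back to Hurkens and Schrijver~\cite{hs}, and our analysis uses the shifting idea of Baker~\cite{baker}.

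With $b$ identical stations, the objective is a weighted multi-coverage function. Barman et al.~\cite{bfgg,bff} show that such functions admit the ratio
\[
1-b^be^{-b}/b!=1-\Theta(1/\sqrt b),
\]
and that this is tight for general set systems. Our second algorithm passes this threshold for large $b$.

That algorithm borrows several ideas. Rounding one binary digit at a time and moving in the kernel of the tight constraints come from discrepancy theory~\cite{bf,lsv}. Merging integral solutions in pairs is the idea of swap rounding~\cite{cvz}. Discarding a little of a solution to regain degrees of freedom, at a logarithmic total cost, is the scheme of Karmarkar and Karp for bin packing~\cite{kk}. Our main new ingredient is a rule for choosing what to discard, whose cost does not depend on the spread of the rewards.

\section{Preliminaries}
We first fix the model and its relaxation, and then bound what any efficient algorithm can achieve.

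\subsection{Problem definition}
There are vehicles $\V=[m]$, stations $\J=[n]$ and times $[T]$. Vehicle $i$ has an availability set $\T_i\subseteq[T]$ and an integer charging time $C_i\ge0$. The input lists a rational reward $p_{j,t}$ for every \emph{slot} $(j,t)$. A negative reward is never worth collecting, so we replace it by zero.

An \emph{assignment} is a triple $(i,j,t)$ with $t\in\T_i$, and it earns $p_{j,t}$. Two assignments \emph{conflict} if they use the same slot, or if they use the same vehicle $i$ at times at most $C_i$ apart. A \emph{schedule} is a set of assignments with no conflict between distinct members. We write $p(X)$ for the total reward of a set $X$, and $\OPT$ for the largest reward of a schedule.

We ignore times at which no vehicle is available or no reward is positive, and assume that some time remains. The largest remaining reward $p_{\max}$ then satisfies $0<p_{\max}\le\OPT$.

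Sort the rewards at time $t$ as $q_{t,1}\ge\dots\ge q_{t,n}$, and let $b_t$ be the number of them equal to $q_{t,1}$. Define $f_t$ on $[0,n]$ by $f_t(k)=q_{t,1}+\dots+q_{t,k}$ at integers and by linear interpolation elsewhere. This function is concave and nondecreasing. Aggregating the stations in the LP of~\cite{valet} gives
\begin{align}
\text{max }~&\sum_t f_t(y_t)\label{eq:lp}\\
\text{s.t. }~&y_t=\sum_{i\in\V}x_{i,t}\le n&&\forall t,\notag\\
&\sum_{t'\in[t,t+C_i]}x_{i,t'}\le1&&\forall i,t,\notag\\
&x\ge0,\quad x_{i,t}=0\text{ for }t\notin\T_i.\notag
\end{align}
This program is solvable in polynomial time, and its value $\LP$ is at least $\OPT$.

A \emph{timetable} for vehicle $i$ is a subset of $\T_i$ whose elements are more than $C_i$ apart. Suppose that we have one timetable per vehicle, and that $z_t\le n$ of them contain $t$. Sending these vehicles to the best stations gives a schedule of reward $\sum_tf_t(z_t)$. Both algorithms rely on the following fact.

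\begin{lemma}\label{lem:path}
Take disjoint copies of two timetables for vehicle $i$. Join $t$ in the first to $t'$ in the second whenever $|t-t'|\le C_i$. Every component of this graph is a path, possibly a single node.
\end{lemma}
\begin{proof}
Three elements of one timetable span more than $2C_i$, so every degree is at most two. An earliest node $t$ of a cycle would have two neighbors in $[t,t+C_i]$. Both would belong to the same timetable, which is impossible.
\end{proof}

\subsection{Hardness result}
We use a theorem of Chleb\'ik and Chleb\'ikov\'a~\cite{cc}: maximum \textsc{3D-matching} is NP-hard to approximate with any ratio greater than $94/95$, even when each element lies in exactly two triples. Our reduction follows those of~\cite{valet,mad2}, with padding to fill the extra stations.

\begin{theorem}\label{thm:hard}
For every fixed $b\ge1$, it is NP-hard to approximate the valet problem with ratio $1-1/(1400b)$. This holds with $b$ identical stations, 0-1 rewards and a common charging time.
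\end{theorem}
\begin{proof}
Take an instance with three sets of $k$ elements and $2k$ triples, and let $\mu$ be the size of a maximum matching. Each triple meets at most three others, so $\mu\ge k/2$.

Put $W=2k$. For $r=0,\dots,4$, let band $r$ be the interval $[2rW+1,2rW+W]$. Give the elements of the three sets distinct times in bands $0$, $2$ and $4$, respectively. Give each triple one private time in band $1$ and one in band $3$. All $b$ stations pay $1$ at these $7k$ times and $0$ otherwise. Every charging time is $3W$, so times in different bands conflict exactly when the bands are consecutive.

Create one vehicle per triple, available at its two private times and at the times of its three elements. For each rewarded time, add $b-1$ vehicles available only then. A matching of size $\mu$ gives reward $7k(b-1)+4k+\mu$: the matched vehicles use their element times, and the other triple vehicles use their private times.

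Conversely, take a schedule of reward $P$. Its triple vehicles are used at no fewer than $P-7k(b-1)$ distinct times. Credit each such time to one triple vehicle used then. A vehicle receives at most three credits, and receives three only from its element times. The vehicles with three credits thus form a matching of size at least $P-7k(b-1)-4k$.

Hence $\OPT=7k(b-1)+4k+\mu\le14b\mu$. The stated ratio would give a matching of size at least
\[
\mu-\frac{\OPT}{1400b}\ge0.99\mu,
\]
and $0.99>94/95$.
\end{proof}

\section{Approximation algorithms}
We begin with the algorithm that gives a uniform ratio on all instances, and then turn to LP rounding.

\subsection{A $(\frac23-\epsilon)$-approximation local search algorithm}
For schedules $A$ and $X$, let $N_A(X)$ be the set of members of $A$ that equal or conflict with a member of $X$. Algorithm~\ref{alg:ls} repeatedly inserts a small schedule $X$ and removes $N_A(X)$.

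\begin{algorithm}[t]
\caption{\textsc{Local Search}}\label{alg:ls}
\begin{algorithmic}[1]
\State Set $L\gets\lceil2/\epsilon\rceil$, $\theta\gets p_{\max}/(LnT)$ and $A\gets\emptyset$.
\While{some schedule $X$ has $|X|\le9^L$ and $p(X)>p(N_A(X))+\theta$}
\State $A\gets(A\setminus N_A(X))\cup X$.
\EndWhile
\State \Return $A$.
\end{algorithmic}
\end{algorithm}

The analysis gives up a part of the optimal schedule, chosen so that the conflicts of the rest with $A$ are nearly acyclic.

\begin{theorem}\label{thm:ls}
For every fixed $\epsilon>0$, \textsc{Local Search} returns in polynomial time a schedule of reward at least $(\frac23-\epsilon)\OPT$.
\end{theorem}
\begin{proof}
Each iteration gains more than $\theta$, and $\OPT\le nTp_{\max}$. There are thus at most $L(nT)^2$ iterations, each examining polynomially many sets.

Let $A$ be the output and $O$ an optimal schedule, regarded as disjoint sets of nodes. Let $G$ join a node of $A$ to a node of $O$ when they use the same vehicle $i$ at times at most $C_i$ apart. By Lemma~\ref{lem:path}, $G$ is a disjoint union of paths.

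\emph{Thinning the optimum.}
Let $B\subseteq O$ consist of the assignments whose slot is also used by $A$. Rewards depend only on slots, so $p(B)\le p(A)$. Along each path of $G$, label the nodes of $B$ alternately $1$ and $2$. Remove from $O$ the label class of smaller total reward, and call the remainder $O'$. Then
\begin{equation}\label{eq:thin}
p(O')\ge\OPT-\tfrac12p(A).
\end{equation}
Each path of $G[A\cup O']$ contains at most one node of $B$, since between two nodes of the retained class lies a removed node.

Let $H$ be the bipartite graph of all conflicts between $A$ and $O'$, where two copies of one assignment count as conflicting. It consists of $G[A\cup O']$ and at most one further edge for each node of $B\cap O'$, leading to the member of $A$ in the same slot. Its maximum degree is at most three.

Orient each path of $G[A\cup O']$ towards its node of $B$, or towards an arbitrary node if it has none. Orient each further edge away from its node of $B$. Every out-degree is at most one. Each component of $H$ is therefore a tree with at most one extra edge.

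\emph{Splitting the conflict graph.}
In each component that meets $O'$, root a spanning tree at a node of $O'$. All nodes of $O'$ then have even depth. For $r=0,\dots,L-1$, let $Z_r$ be the set of nodes of $O'$ whose depth is $2r$ modulo $2L$. One of these sets, say $Z$, has $p(Z)\le\OPT/L$.

Deleting $Z$ breaks each spanning tree into subtrees with at most $2L-1$ levels. Each has fewer than $3^{2L-1}/2$ nodes, and the extra edge joins at most two of them. So every component $\Gamma$ of $H-Z$ has at most $9^L$ nodes.

The set $X=\Gamma\cap O'$ is a schedule with $N_A(X)\subseteq\Gamma\cap A$. Since the algorithm stopped, $p(\Gamma\cap O')\le p(\Gamma\cap A)+\theta$. At most $nT$ components meet $O'$, and summing over them gives
\[
p(O')-\OPT/L\le p(A)+p_{\max}/L.
\]
With~\eqref{eq:thin} and $p_{\max}\le\OPT$, this yields $\frac32p(A)\ge(1-2/L)\OPT\ge(1-\epsilon)\OPT$.
\end{proof}

\subsection{A $(1-O(\frac{\log b}{b}))$-approximation rounding algorithm}
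Fix a feasible rational solution $(x,y)$ of~\eqref{eq:lp}, and put
\[
M_t=\max\{y_t,b_t\},\qquad w_t=f_t(M_t)/M_t.
\]
Then $1\le M_t\le n$ and $0<w_t\le q_{t,1}$. Since $f_t$ is concave, and is linear on $[0,b_t]$,
\begin{equation}\label{eq:linear}
f_t(z)\ge w_tz\quad(0\le z\le M_t),\qquad f_t(y_t)=w_ty_t.
\end{equation}
We may thus treat time $t$ as having capacity $M_t$ and paying $w_t$ per vehicle. Choose a rational number $\Lambda_t$ with
\[
60\ln(11M_t)\le\Lambda_t\le60\ln(11M_t)+1,
\]
and define the discounted reward $v_t=w_t(1-\Lambda_t/M_t)$. The discount will pay for everything the algorithm discards.

\vspace{0.5em}
\noindent{\bf Initial plan.}
A \emph{$K$-plan} gives each vehicle $K$ timetables, with repetitions allowed. Its \emph{load} $z_t$ is the number of timetables containing $t$, divided by $K$.

Let $\T^+=\{t:\Lambda_t+1<M_t\}$. If $\sum_{t\in\T^+}f_t(y_t)\le p_{\max}$, we return a single assignment of reward $p_{\max}$. Otherwise we set $x_{i,t}=0$ outside $\T^+$ and work only with times in $\T^+$.

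Let $K_0$ be the least power of two that is at least $mnT$. Round each $x_{i,t}$ down to a multiple $x'_{i,t}$ of $1/K_0$, and put $y'_t=\sum_ix'_{i,t}$. Then
\begin{equation}\label{eq:initial}
\sum_{t\in\T^+}w_t(y_t-y'_t)\le\frac{p_{\max}}n\le\sum_{t\in\T^+}\frac{f_t(y_t)}{M_t}.
\end{equation}

For vehicle $i$, list the times in order, repeating $t$ exactly $K_0x'_{i,t}$ times. Deal the entries cyclically into $K_0$ sets. Each interval $[t,t+C_i]$ holds at most $K_0$ entries, so each set is a timetable. This gives a $K_0$-plan with loads $y'_t$.

We halve the number of timetables until a $1$-plan remains. Throughout, $d_t$ records the total load discarded at time $t$, starting from zero. We call $h_t=z_t+d_t$ the \emph{gross load}, and call $t$ \emph{tight} if $h_t=M_t$. We maintain two invariants:
\begin{itemize}
\item[(I1)] $h_t\le M_t$, and a tight time stays tight;
\item[(I2)] $\sum_tv_th_t$ never decreases.
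\end{itemize}

\noindent{\bf Merging a $2K$-plan into a $K$-plan.}
Pair up the timetables of each vehicle, and color one of each pair red and the other blue. Each occurrence of a time in a timetable is a \emph{node}; we write $t(u)$ for the time of node $u$. Lemma~\ref{lem:path}, applied to each pair, arranges the nodes into paths. We call these the \emph{original paths} and fix a direction on each.

The merge deletes some nodes. A \emph{piece} is a maximal subpath of undeleted nodes. Each piece $P$ has a number $\sigma_P\in[0,1]$, initially $1/2$. Its red nodes have \emph{value} $\sigma_P$, and its blue nodes have value $1-\sigma_P$. During the merge, $z_t$ is the total value of the undeleted nodes at time $t$, divided by $K$. Initially this equals the load of the $2K$-plan.

When a node $u$ of $P$ is deleted, the resulting pieces inherit $\sigma_P$, and the value of $u$ divided by $K$ is added to $d_{t(u)}$. Thus a deletion changes no gross load.

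A piece and its nodes are \emph{live} if $0<\sigma_P<1$. Deleted nodes are not live. Let $D_t$ be the current number of live nodes at time $t$. The \emph{share} of a live node $u$ is
\[
\nu(u)=\begin{cases}1/D_{t(u)}&\text{if $t(u)$ is tight,}\\0&\text{otherwise.}\end{cases}
\]
The share of a set of nodes is the sum of their shares. Algorithm~\ref{alg:merge} splits a live piece whenever one has share at least $1$. Otherwise it moves the numbers $\sigma_P$.

\begin{algorithm}[t]
\caption{\textsc{Merge}}\label{alg:merge}
\begin{algorithmic}[1]
\While{there is a live piece}
\If{some live piece $P$ has $\nu(P)\ge1$}
\State Delete a node of $P$ by rule (A) or (B).
\Else
\State Find a nonzero direction for the live $\sigma_P$ that preserves $z_t$ at all tight times.
\State Choose its sign so that $\sum_tv_tz_t$ does not decrease.
\State Move until a live $\sigma_P$ reaches $0$ or $1$, or a new time becomes tight.
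\EndIf
\EndWhile
\State Replace each pair of timetables by the times of its undeleted nodes of value $1$.
\end{algorithmic}
\end{algorithm}

To state the deletion rules, let the \emph{class} $c(u)$ be the least number $2^r\ge w_{t(u)}$ with $r\in\mathbb Z$. Let $\lambda$ be the smallest class in $P$. The \emph{prefix} and \emph{suffix} of a node are the parts of $P$ up to it and from it; both include the node.
\begin{itemize}
\item[(A)] If a node of class $\lambda$ has a prefix and a suffix each of share at least $1/3$, delete such a node.
\item[(B)] Otherwise, delete a node of class $\lambda$ adjacent to a subpath of $P$ that has share at least $1/3$ and contains only classes greater than $\lambda$.
\end{itemize}

\begin{lemma}\label{lem:valid}
\textsc{Merge} is well defined, preserves (I1) and (I2), and returns a $K$-plan whose loads are the final $z_t$. Its number of iterations is at most the number of nodes plus $T$.
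\end{lemma}
\begin{proof}
Suppose that $\nu(P)\ge1$ and (A) does not apply. Call a node of class $\lambda$ \emph{early} if its prefix has share less than $1/3$, and \emph{late} if its suffix does. Every such node is exactly one of the two. All early nodes precede all late nodes, since otherwise a prefix and a suffix of total share less than $2/3$ would cover $P$.

Consider the subpath strictly between the last early node and the first late node, extended to the corresponding end of $P$ if either is missing. It has share more than $1/3$, contains no node of class $\lambda$, and is adjacent to one. So (B) applies.

Now suppose that every live piece has share less than $1$. The total share is the number of tight times that have a live node. This number is therefore smaller than the number of live pieces. Each such time imposes one homogeneous linear equation, so the required direction exists. The choice of sign and the stopping rule preserve (I2) and (I1).

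In each iteration, some node stops being live or some time becomes tight. Neither event is ever reversed, which bounds the number of iterations.

At the end, all values are $0$ or $1$. Two conflicting undeleted nodes from one pair of timetables are adjacent in a piece, so their values sum to $1$. The nodes of value $1$ thus form a timetable, and the loads are as claimed.
\end{proof}

The next lemma is the main step. A deletion may fall on a time that is not tight, but the total cost can be charged to the tight times.

\begin{lemma}\label{lem:cost}
One call of \textsc{Merge}, producing a $K$-plan, increases $\sum_tw_td_t$ by at most
\[
\frac{30}{K}\sum_{t\text{ tight}}w_t\bigl(1+\ln(2KM_t)\bigr),
\]
where the sum is over the times that are tight at the end of the call.
\end{lemma}
\begin{proof}
Let $\nu^*(u)$ be the largest share of $u$ at the start of any iteration in which it is live. This is zero unless $t(u)$ is tight at the end.

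By (I1), the call starts with at most $2KM_t$ nodes at time $t$. Order them by when they stop being live, latest first. While the $r$-th node is live, we have $D_t\ge r$, so that node has $\nu^*\le1/r$. Hence
\begin{equation}\label{eq:harmonic}
\sum_{u:\,t(u)=t}\nu^*(u)\le1+\ln(2KM_t).
\end{equation}

Fix a class $\lambda$. Let $\nu^*_{=\lambda}$ and $\nu^*_{>\lambda}$ be the sums of $\nu^*$ over the nodes of class $\lambda$ and of class greater than $\lambda$, respectively. We count the deletions of class $\lambda$.

\emph{Rule (A).}
Let $R$ be a maximal subpath of an original path with all classes at least $\lambda$. Suppose that rule (A) deletes the nodes $u_1,\dots,u_a$ of class $\lambda$ from $R$, listed in path order, with $a\ge1$. At each of these deletions, the whole piece lies in $R$.

The nodes $u_r$ divide $R$ into $a+1$ subpaths, where we include each $u_r$ in both subpaths that it bounds. The first contains the prefix of $u_1$ at its deletion, and the last contains the suffix of $u_a$ at its deletion. The subpath from $u_r$ to $u_{r+1}$ contains the prefix of $u_{r+1}$ if $u_{r+1}$ was deleted later than $u_r$, and the suffix of $u_r$ otherwise. So each of the subpaths has total $\nu^*$ at least $1/3$.

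A node of class greater than $\lambda$ lies in one of these subpaths, and a node of class $\lambda$ lies in at most two. Summing over $R$, rule (A) makes at most $3\nu^*_{>\lambda}+6\nu^*_{=\lambda}$ deletions of class $\lambda$.

\emph{Rule (B).}
Charge each deletion to the adjacent subpath named in the rule, whose total $\nu^*$ is at least $1/3$. If this subpath contains a node $u$, then the deleted node is the nearest node of class at most $\lambda$ on one side of $u$ in its original path. So $u$ is charged at most twice for class $\lambda$. Rule (B) therefore makes at most $6\nu^*_{>\lambda}$ deletions of class $\lambda$.

\emph{Total cost.}
The powers of two smaller than $c(u)$ sum to $c(u)$. Consequently,
\begin{align*}
\sum_{u\text{ deleted}}c(u)
&\le\sum_\lambda\lambda\bigl(9\nu^*_{>\lambda}+6\nu^*_{=\lambda}\bigr)\\
&\le15\sum_uc(u)\nu^*(u)\le30\sum_uw_{t(u)}\nu^*(u).
\end{align*}
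Deleting $u$ increases $\sum_tw_td_t$ by at most $c(u)/K$. The claim now follows from~\eqref{eq:harmonic}.
\end{proof}

The complete algorithm, \textsc{Merge Rounding}, builds the initial plan and calls \textsc{Merge} for $K=K_0/2,K_0/4,\dots,1$. It then sends the vehicles of the resulting $1$-plan to the best stations. We write $a^+=\max\{a,0\}$.

\begin{theorem}\label{thm:round}
Given any instance and any feasible rational solution $(x,y)$ of~\eqref{eq:lp}, \textsc{Merge Rounding} returns in deterministic polynomial time a schedule of reward at least
\[
\sum_t\left(1-\frac{61\ln(11M_t)}{M_t}\right)^{\!+}f_t(y_t),
\]
where $M_t=\max\{y_t,b_t\}$.
\end{theorem}
\begin{proof}
Since $\ln11>2$, we have $\Lambda_t+1\le61\ln(11M_t)$. It suffices to collect
\begin{equation}\label{eq:target}
\sum_{t\in\T^+}\left(1-\frac{\Lambda_t+1}{M_t}\right)f_t(y_t).
\end{equation}
If the algorithm returns a single assignment, this is immediate. Otherwise, let all sums below range over $\T^+$, and let $z_t,d_t,h_t$ have their final values.

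A time that is tight in some call is tight at the end. Moreover,
\[
\sum_{r\ge0}\frac{30}{2^r}\bigl(1+\ln(2^{r+1}M_t)\bigr)=60\ln(4eM_t)\le\Lambda_t.
\]
Lemma~\ref{lem:cost} therefore gives
\begin{equation}\label{eq:discard}
\sum_tw_td_t\le\sum_{t\text{ tight}}w_t\Lambda_t\le\sum_tw_th_t\frac{\Lambda_t}{M_t}.
\end{equation}

By (I1), $z_t\le M_t\le n$, so the final plan gives a schedule. Using~\eqref{eq:linear}, \eqref{eq:discard} and (I2) in turn, its reward is
\begin{align*}
\sum_tf_t(z_t)&\ge\sum_tw_th_t-\sum_tw_td_t\\
&\ge\sum_tv_th_t\ge\sum_tv_ty'_t.
\end{align*}
Since $v_t\le w_t$, inequality~\eqref{eq:initial} shows that the last sum is at least
\[
\sum_tv_ty_t-\sum_t\frac{f_t(y_t)}{M_t}.
\]
This equals~\eqref{eq:target}, because $w_ty_t=f_t(y_t)$.

For the running time, there are $O(\log K_0)$ calls, each with at most $K_0nT$ nodes. By Lemma~\ref{lem:valid}, the total number of iterations is polynomial. Each direction solves a homogeneous system with integer coefficients of polynomial size, so it can be taken integral with polynomial bit length. Each step length is one of $\sigma_P$, $1-\sigma_P$ or $K(M_t-h_t)$, divided by an integer of polynomial bit length. A common denominator of all the $\sigma_P$, $d_t$ and $M_t$ thus gains only polynomially many bits per iteration.
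\end{proof}

\begin{corollary}\label{cor:ports}
Applied to an optimal solution of~\eqref{eq:lp}, \textsc{Merge Rounding} has the following guarantees.
\begin{enumerate}
\item If $b_t\ge b$ at every time, its reward is at least
\[
\left(1-\frac{61\ln(11b)}{b}\right)\LP.
\]
\item On every instance, its reward is at least
\[
\LP-61\ln(11n)\sum_tq_{t,1}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, $M_t\ge b$ and $\ln(11M)/M$ is decreasing for $M\ge1$. For the second, $M_t\le n$ and $f_t(y_t)/M_t\le q_{t,1}$.
\end{proof}

\section{Conclusion}
The ratio $1-1/e$ is not the limit for the EV valet problem. Local search achieves $2/3-\epsilon$ on every instance. When at least $b$ stations offer the highest reward at each time, LP rounding loses only an $O(\log b/b)$ fraction of the optimum, and a loss of $\Omega(1/b)$ is unavoidable unless $\mathbf{P}=\mathbf{NP}$.

Three questions remain: (i) what the best ratio is for general instances; (ii) whether the logarithm, which arises from the harmonic sum~\eqref{eq:harmonic}, can be removed; and (iii) what can be guaranteed when rewards also depend on the vehicle, a case that neither of our proofs covers.

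\end{document}
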